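# Walking Through Waypoints on Sparse Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a shortest walk in an undirected graph that visits given waypoints, in any order, without exceeding any edge capacity. We ask how many edges must be kept so that *every* choice of source, destination and waypoints remains routable at nearly the same cost. Ordinary spanners do not even preserve feasibility.

For unit costs and every integer $r\ge 2$, we prove that every $n$-vertex capacitated graph has such a subgraph with stretch $2r-1$ and $O(r^2n^{1+1/r}(\log\log n)^2)$ edges. For fixed $r$ this is optimal up to the factor $(\log\log n)^2$, unconditionally for $r=2,3,5$ and under the girth conjecture otherwise. This is an existence result. In expected polynomial time we obtain stretch $4r^2-1$ with $O(n^{1+1/r}\log^2 n)$ edges. Both bounds extend to polynomially bounded costs, losing a factor $1+\varepsilon$ in stretch and $O(\varepsilon^{-1}\log n)$ in size. In contrast, preserving feasibility alone can take $\Omega(n^{3/2})$ edges if the waypoints are ordered, and $\Omega(n^2)$ edges if routes may not repeat vertices.

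## 1 Introduction

How many links of a network can be switched off before we know where the waypoints will be? Amiri, Foerster and Schmid [2] studied how to compute a shortest capacity-respecting walk through one given set of waypoints. We look for a single sparse subgraph that contains a good walk for all $2^n$ waypoint sets.

Without waypoints, this is the classical spanner problem: $O(n^{1+1/r})$ edges preserve all distances up to a factor $2r-1$ [1]. The same subgraph handles waypoints if all capacities are at least two, because a shortest walk never uses an edge three times. Edges of capacity one break this argument. The detour that replaces a deleted edge may collide with another detour, or with the rest of the walk.

Providing many disjoint detours does not solve the problem. Let $m\ge3$ be odd, and join two vertices $u,v$ by an edge and by $m$ paths of length two, all of unit capacity. This graph is Eulerian, so a closed route visits all its vertices. The edge $uv$ looks redundant, since it has $m$ disjoint short detours. Yet after its deletion no such route exists: the route would need all remaining edges, and $u$ now has odd degree.

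We show that capacities and waypoints nevertheless leave the classical trade-off almost unchanged.

### 1.1 Model

A network is a simple undirected graph $G=(V,E,c,\omega)$ with $n\geq 2$ vertices, positive integer capacities $c$, and positive costs $\omega$. Let $U$ be the ratio of the largest cost to the smallest.

Given $s,t\in V$ and $\mathscr W\subseteq V$, a *route* is a walk from $s$ to $t$ that visits all of $\mathscr W$, in any order, and traverses each edge $e$ at most $c(e)$ times. We allow $s=t$. The least cost of a route is $\mathrm{opt}_G(s,t,\mathscr W)$, which is $\infty$ if there is no route. Computing it is the Waypoint Routing Problem (WRP).

**Definition 1 (Waypoint Spanner).** A spanning subgraph $H$ of $G$, with the inherited capacities and costs, is a *waypoint spanner of stretch $\alpha$* if
$$\mathrm{opt}_H(s,t,\mathscr W)\le \alpha\cdot \mathrm{opt}_G(s,t,\mathscr W)\qquad\text{for all } s,t\in V,\ \mathscr W\subseteq V .$$

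Throughout, $r\ge2$ is an integer, and the constants hidden in our upper bounds are absolute.

**Remark I: Reduction to Trails.** A shortest route uses each edge at most twice [2, 21]. We replace each edge $e$ by $\min\{c(e),2\}$ parallel copies of capacity one. The resulting multigraph has fewer than $n^2$ edges and the same optimal costs. Its routes are *trails*, that is, walks without repeated edges. A waypoint spanner of this multigraph gives one of $G$ by keeping each edge that has a copy in it. Sections 2 and 3 work in the multigraph, where two parallel edges count as a cycle.

**Remark II: Cost Levels.** For $0<\varepsilon\le1$, partition the edges into $J=O(1+\varepsilon^{-1}\log U)$ *levels*, so that costs within a level differ by a factor of at most $1+\varepsilon$. For the polynomially bounded costs of [2], we have $J=O(\varepsilon^{-1}\log n)$. For unit costs we take $J=1$ and $\varepsilon=0$.

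### 1.2 Our Contributions

To our knowledge, waypoint spanners have not been studied before for an unbounded number of waypoints. We state the upper bounds here for unit costs. The theorems give them for general costs, in terms of $\varepsilon$ and $J$.

1. **Near-Optimal Size and Stretch:** Every network has a waypoint spanner with stretch $2r-1$ and $O(r^2n^{1+1/r}(\log\log n)^2)$ edges (Theorem 1). Capacities are respected exactly, and the number of waypoints is arbitrary. The proof does not give a polynomial-time construction.

2. **An Efficient Construction:** A waypoint spanner with stretch $4r^2-1$ and $O(n^{1+1/r}\log^2 n)$ edges can be computed in expected polynomial time (Theorem 3). Any given route can then be moved into it in polynomial time.

3. **Limits for Neighboring Problems:** If $k$ waypoints must be visited in a prescribed order, preserving feasibility can require $\Omega(n\sqrt k)$ edges. For simple cycles through $k$ waypoints it can require $\Omega(nk)$ edges. Both bounds hold for values of $k$ up to $\Theta(n)$ (Theorems 4 and 5). Thus the free order and the freedom to revisit vertices are both needed.

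### 1.3 A Practical Motivation

In the application described in [2], waypoints are virtual network functions, which can be moved at short notice. The set of active links changes much more slowly, and an operator may want it small to save energy or forwarding state. A waypoint spanner separates the two decisions. Wherever the functions are placed later, a single unit demand that was routable through them in the full network is routable on the active links, with bounded stretch.

### 1.4 Related Work

Amiri et al. [2] solve WRP in polynomial time on graphs of bounded treewidth, and in randomized polynomial time for logarithmically many waypoints. Schierreich and Suchý [23] improve the dependence on treewidth to single-exponential, and Blažej et al. [5] study kernels. The ordered variant is treated in [3], and simple cycles through specified vertices in [4]. In all these works the waypoints are known in advance.

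Spanners were introduced by Peleg and Schäffer [22]. The closest predecessors of our notion are the *multipath spanners* of Gavoille, Godfroy and Viennot [14], which approximate the cheapest $p$ edge-disjoint paths between any two vertices. The case $p=2$ is Definition 1 restricted to $s=t$ and a single waypoint. For it, they obtain stretch $3$ with $O(n^{3/2})$ edges in unweighted graphs. For general $p$ they obtain stretch $p(2r-1)$ with $O(pn^{1+1/r})$ edges. A vertex-disjoint version appears in [15].

Fault-tolerant spanners provide detours that avoid a set of failed edges of bounded size [8, 11] or of bounded degree [7]. One could regard the rest of a route as failed, but it may have linear size and linear degree. Indeed, the example above shows that a highly fault-tolerant spanner need not preserve feasibility. Spanners with congestion guarantees [9, 12] allow loads to grow by some factor. We cannot allow this, since a factor of two already reduces our question to ordinary spanners.

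We use several earlier ideas. Lemma 1 extends the Eulerian Separation Lemma of [2] from two sides of a separator to many colors at all vertices. Disjoint detours come from Haxell's matching theorem [18]. Our size bound rests on the parallel-greedy graphs of Haeupler, Hershkowitz and Tan [16], who also related them to sequences of sparse length-constrained cuts [17]. We use the bound of Bodwin et al. [6] for these graphs, together with a sampling step in the style of Bodwin and Patel [8]. Finally, Section 3 follows Jaeger [19] and Catlin [10] in using one subgraph for connectivity and a disjoint one for parity. They use spanning trees, which preserve feasibility but give no bound on stretch.

### 1.5 Paper Organization

Section 2 proves the near-optimal trade-off, and Section 3 gives the efficient construction. Section 4 contains the lower bounds, and Section 5 lists open questions. The Appendix proves the bound from [6] in the form we need.

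## 2 Walking with Stretch $2r-1$

**Theorem 1.** *Let $\varepsilon$ and $J$ be as in Remark II. Every network has a waypoint spanner with stretch $(1+\varepsilon)(2r-1)$ and*
$$O\big(J\,r^2\,n^{1+1/r}(\log\log n)^2\big)$$
*edges.*

Taking $\varepsilon=0$ for unit costs and $\varepsilon=1/(2r)$ otherwise gives the following.

**Corollary 1.** *For unit costs, stretch $2r-1$ is possible with $O(r^2n^{1+1/r}(\log\log n)^2)$ edges. For $U=n^{O(1)}$, stretch $2r$ is possible with $O(r\log n)$ times as many edges.*

**Overview.** A shortest route may pass through a vertex very often. We first show that it can be cut into pieces of one or two edges so that few pieces of any one class end at each vertex (§2.1). We want to replace these pieces by edge-disjoint detours.

Adding edges greedily until the deleted edges have good detours keeps the subgraph sparse (§2.2). This is not enough, because the route may itself occupy the edges that the detours need. We therefore keep two edge sets, $S$ and $B$. Pieces in $S$ stay where they are, and no detour enters $S$. All other pieces, *including those already in $B$*, are rerouted inside $B$. The main work is to construct such a *backbone* $B$ (§2.3). We carry out the rerouting in §2.4.

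### 2.1 Cutting a Route into Pieces

Two edges are *paired at $v$* in a trail if the trail enters $v$ by one and immediately leaves by the other. The first and last edges of a closed trail are not considered paired at its start.

**Lemma 1 (Eulerian Separation with Many Colors).** *Let $R$ be the edge set of an $s$–$t$ trail. At each vertex $v$, let some of the incident edges of $R$ be colored, with no relation between the colorings at different vertices. Then there is an $s$–$t$ trail with edge set $R$ such that, for every $v$ and every color $a$, all but at most four edges of color $a$ at $v$ are paired at $v$ with an edge of color $a$.*

*Proof.* Let $v$ be a vertex of the trail, and number its colors $1,\dots,p$. Split $v$ into $v_0,\dots,v_p$. Attach the uncolored edges to $v_0$ and the edges of color $a$ to $v_a$. For $a=1,\dots,p$, join $v_{a-1}$ to $v_a$ by one new edge if the number of edges with colors $a,\dots,p$ at $v$ is odd, and by two new edges otherwise. Then $v_1,\dots,v_p$ have even degree, and the degree of $v_0$ has the parity of $\deg_R(v)$.

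Do this at every vertex of the trail. The resulting graph is connected, so it has an Euler trail from $s_0$ to $t_0$. For $a\geq1$, the vertex $v_a$ is not an end of this trail. Hence each edge of color $a$ is paired at $v_a$ with another edge of color $a$ or with one of the at most four new edges there. Contracting the new edges gives the required trail. ∎

**Lemma 2 (Pieces).** *Let the edges be partitioned into classes, and suppose that $\mathrm{opt}_G(s,t,\mathscr W)<\infty$. Then some shortest route is a concatenation of paths, called pieces, such that:*

1. *each piece has one or two edges and lies in a single class;*
2. *each waypoint other than $s$ is an end of a piece;*
3. *each vertex is an end of at most six pieces of any one class.*

*Proof.* Let $R$ be the edge set of a shortest route. We may assume $R\neq\emptyset$. Let $T$ be a spanning tree of the graph formed by $R$, rooted at $s$. Then $R\setminus T$ is a forest. Otherwise, deleting one of its cycles would preserve connectivity and all degree parities, and give a shorter route.

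Root the trees of this forest as well, and let every edge of $R$ be *owned* by its child end. Each vertex owns at most two edges. Each vertex of the route other than $s$ owns at least one.

At each vertex $v$, color the incident edges not owned by $v$ with their classes. Take the trail from Lemma 1. Cut it at every passage through a vertex, unless the two edges paired there have the same color at that vertex.

Each piece lies in one class. An edge is uncolored at its owner, so its piece ends there. Hence no piece has three or more edges, and (2) holds. A piece of class $a$ that ends at $v$ does so with an edge owned by $v$ or with one of the four exceptional edges of color $a$. This gives (3).

Finally, no piece is closed. By (2), omitting a closed piece would leave a shorter route. So all pieces are paths. ∎

### 2.2 Batches and Chains

**Definition 2 (Request, Detour, Batch).** A *request* is a path $P$ with $|P|\in\{1,2\}$ edges. A *detour* of $P$ is a path with the same ends and at most $(2r-1)|P|$ edges. A *batch* is a nonempty set $M$ of pairwise edge-disjoint requests, all with the same number of edges, no two of which share an end. We write $E(M)$ for the set of their edges.

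An edge set $F$ *blocks* a set of requests *in* an edge set $B$ if every detour of one of these requests that lies in $B$ contains an edge of $F$.

If $F$ blocks a set of requests in $B$, it also blocks every subset of them in every subset of $B$.

**Definition 3 (Chain).** Let $A$ and $B$ be disjoint edge sets. A *chain in $A$ over $B$* is a possibly empty sequence $\Gamma=(M_1,F_1),\dots,(M_p,F_p)$ such that:

1. the $M_i$ are batches, and the sets $E(M_i)$ are pairwise disjoint subsets of $A$;
2. $F_i$ blocks $M_i$ in $B\cup E(M_1)\cup\dots\cup E(M_{i-1})$.

Put $E(\Gamma)=\bigcup_i E(M_i)$. The *size* of $\Gamma$ is $\sum_i|M_i|$. For $K\ge1$, its *$K$-value* is
$$\sum_i\big(|M_i|-|F_i|/K\big).$$
Let $\rho_K(A,B)\ge0$ be the largest $K$-value of a chain in $A$ over $B$. A chain attaining it is *$K$-optimal*.

The potential $\rho_K(A,B)$ measures how much a greedy procedure could still have to add to $B$ in order to serve $A$.

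Deleting terms from a chain leaves a chain. Hence every term of a $K$-optimal chain satisfies $|F_i|\le K|M_i|$. Deleting a single request, and discarding its term if the batch becomes empty, also leaves a chain. It lowers the value by at most one.

We bound the size of chains with the following known result, which is proved in the Appendix for completeness.

**Lemma 3 (Bodwin, Haeupler, Hershkowitz and Tan [6]).** *Let the edges of an $n$-vertex graph be partitioned into a sequence of matchings. Suppose that the ends of each edge are at distance greater than $2r-1$ in the union of the earlier matchings. Then the graph has at most $rn^{1+1/r}$ edges.*

**Lemma 4 (Chains Are Small).** *A chain with $|F_i|\le K|M_i|$ for all $i$ has size at most $8Krn^{1+1/r}$.*

*Proof.* By deleting terms, and losing at most half of the size, we may assume that all requests have the same number $\ell$ of edges. Let $m$ be the remaining size. For a request $P$, let $b(P)$ be the number of indices $j$ such that $F_j$ contains an edge of $P$. The requests are edge-disjoint, so
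$$\sum_P b(P)\le\sum_j|F_j|\le Km .$$

Select each index independently with probability $\theta=1/(2K)$. A request $P\in M_i$ *survives* if $i$ is selected and $P$ avoids $F_j$ for all selected $j>i$. This has probability at least $\theta(1-\theta\, b(P))$. Hence, for some outcome, at least $\theta m-\theta^2Km=m/(4K)$ requests survive.

Replace each survivor by a virtual edge between its ends. The virtual edges from one batch form a matching. Suppose that the ends of a survivor $P\in M_i$ were joined by a path of at most $2r-1$ virtual edges from earlier batches. The corresponding requests would contain a detour of $P$, as they form a walk with at most $(2r-1)\ell$ edges. They all avoid $F_i$, because $i$ is selected. This contradicts the definition of a chain.

Lemma 3 now gives $m/(4K)\le rn^{1+1/r}$. ∎

### 2.3 Building a Backbone

One phase of the construction takes several disjoint optimal chains and removes from their union all batches that are cheap to block. The removed batches, read backwards, again form a chain. So the loss is bounded independently of how many chains were taken, and one of the chains survives almost intact. Its optimality then forces the potential of the remaining edges to be small.

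**Lemma 5 (One Phase).** *Let $A,B$ be disjoint edge sets, let $1\le K<K'$, and let $L\geq1$ be an integer. Put $\rho=\rho_{K'}(A,B)$. Then $A$ can be partitioned into $S$, $C$ and $A'$ such that:*

1. $|S|+|C|\le 2L\rho/(1-K/K')$;
2. *if $F$ blocks a batch $M$ with $E(M)\subseteq C$ in $B\cup C$, then $|F|>K|M|/2$;*
3. $\rho_K(A',B\cup C)\le 4\rho/L$.

*Proof.* Set $D_1=A$. For $j=1,\dots,L$, let $\Gamma_j$ be a $K$-optimal chain in $D_j$ over $B$, and set $D_{j+1}=D_j\setminus E(\Gamma_j)$. Let $A'=D_{L+1}$.

Every term $(M,F)$ of $\Gamma_j$ has $|F|\le K|M|$. Therefore the $K'$-value of $\Gamma_j$ is at least $1-K/K'$ times its size. This value is at most $\rho$. As a request has at most two edges, we get
$$|A\setminus A'|\le \frac{2L\rho}{1-K/K'} .$$

Start with $C=A\setminus A'$ and $S=\emptyset$. While $C$ contains a batch $M$ that is blocked in $B\cup C$ by some $F$ with $|F|\le K|M|/2$, move $E(M)$ from $C$ to $S$. When this stops, (1) and (2) hold.

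For (3), list the pairs $(M,F)$ in the reverse order of their removal. When $M$ was removed, all batches that precede it in this list were still in $C$. So the list is a chain in $A$ over $B$. Its $K'$-value is at least half its size. Hence its size is at most $2\rho$, and $|S|\le4\rho$.

The sets $E(\Gamma_j)$ are disjoint, so some $\Gamma_j$ has at most $4\rho/L$ edges in $S$. Delete from it the requests that meet $S$. This leaves a chain $\Gamma$ in $D_j$ over $B$ with $E(\Gamma)\subseteq C$, whose $K$-value is at least $\rho_K(D_j,B)-4\rho/L$.

Let $\Gamma'$ be a $K$-optimal chain in $A'$ over $B\cup C$. Since $E(\Gamma)\subseteq C$ and $A'\subseteq D_j\setminus C$, the sequence $\Gamma$ followed by $\Gamma'$ is a chain in $D_j$ over $B$. Thus
$$\rho_K(D_j,B)-4\rho/L+\rho_K(A',B\cup C)\le\rho_K(D_j,B),$$
which is (3). ∎

As the potential falls, we can afford larger values of $L$. The potential then falls doubly exponentially.

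**Lemma 6 (Backbone).** *There is an integer $q=O(\log\log n)$ such that every edge set $E_0$ has a partition into $S,C_1,\dots,C_{q+1}$ with the following properties, where $B=C_1\cup\dots\cup C_q$:*

1. $|S|+|B|=O(r^2q^2n^{1+1/r})$;
2. *if a batch $M$ lies in one of $C_1,\dots,C_{q+1}$ and $F$ blocks $M$ in $B$, then $|F|>176\,r(q+1)|M|$.*

*Proof.* Let $x_i=2^{(3/2)^i}$, and let $q\geq1$ be least with $x_q\ge4n^2$. For $0\le i\le q$, put $K_i=704\,r(2q-i)$. Then
$$1-\frac{K_{i+1}}{K_i}\ge\frac1{2q}\quad(i<q),\qquad\quad \frac{K_i}{2}\ge 176\,r(q+1)\quad(i\le q).$$

Set $A_0=E_0$, $B_0=\emptyset$ and $N=\rho_{K_0}(A_0,B_0)$. The value of a chain is at most its size. Hence $N\le|E_0|<n^2$, and Lemma 4 gives $N=O(r^2qn^{1+1/r})$.

For $i=0,\dots,q-1$, apply Lemma 5 to $A_i$ and $B_i$ with
$$K'=K_i,\qquad K=K_{i+1},\qquad L=\lceil4\sqrt{x_i}\,\rceil\le5\sqrt{x_i}.$$
Call the three parts $S_{i+1},C_{i+1},A_{i+1}$, and set $B_{i+1}=B_i\cup C_{i+1}$. Since $x_0=2$ and $x_{i+1}=x_i^{3/2}$, Lemma 5(3) yields by induction
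$$\rho_{K_i}(A_i,B_i)\le 2N/x_i\qquad(0\le i\le q).$$
Finally, put $S=S_1\cup\dots\cup S_q$ and $C_{q+1}=A_q$. Note that $B=B_q$.

By Lemma 5(1),
$$|S_{i+1}|+|C_{i+1}|\le 2\cdot5\sqrt{x_i}\cdot\frac{2N}{x_i}\cdot2q=\frac{40\,qN}{\sqrt{x_i}} .$$
The series $\sum_i x_i^{-1/2}$ converges, so $|S|+|B|=O(qN)$. This proves (1).

For (2), let $F$ block $M$ in $B$. If $M$ lies in $C_i$ with $i\le q$, then $F$ also blocks $M$ in $B_i$, and Lemma 5(2) gives $|F|>K_i|M|/2$. If $M$ lies in $C_{q+1}$, then the single term $(M,F)$ is a chain in $A_q$ over $B_q$. Hence
$$|M|-|F|/K_q\le 2N/x_q<1/2\le|M|/2,$$
and $|F|>K_q|M|/2$. ∎

### 2.4 Putting it All Together

It remains to turn lower bounds on blocking sets into disjoint detours.

**Theorem 2 (Haxell [18]).** *Let $Q$ be a finite set. For each $P\in Q$, let $\mathcal D_P$ be a finite family of nonempty sets of size at most $h$. Suppose that for every nonempty $Q'\subseteq Q$, each set meeting all members of $\bigcup_{P\in Q'}\mathcal D_P$ has more than $(2h-1)(|Q'|-1)$ elements. Then one can choose pairwise disjoint sets $D_P\in\mathcal D_P$, one for each $P\in Q$.*

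*Proof of Theorem 1.* **The subgraph.** Apply Lemma 6 to each of the $J$ cost levels. Let $H$ consist of the sets $S$ and $B$ of all levels. It has the claimed size.

Fix $s,t,\mathscr W$ for which a route exists. Apply Lemma 2, taking as classes the sets $S,C_1,\dots,C_{q+1}$ of all levels.

**Finding disjoint detours.** Fix a level, and let $Q$ be the set of pieces in its classes $C_1,\dots,C_{q+1}$. These pieces are pairwise edge-disjoint requests. Let $\mathcal D_P$ consist of the edge sets of the detours of $P$ in $B$. Each has size at most $h=4r-2$.

Let $Q'\subseteq Q$ be nonempty, and let $F$ block $Q'$ in $B$. Group the requests of $Q'$ by class and by number of edges. Some group has at least $|Q'|/(2(q+1))$ members. By Lemma 2(3), each member shares an end with at most ten others in the group. A greedy choice therefore gives a batch $M\subseteq Q'$ within one class with
$$|M|\ge\frac{|Q'|}{22(q+1)} .$$
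By Lemma 6(2),
$$|F|>176\,r(q+1)|M|\ge 8r|Q'|>(2h-1)(|Q'|-1).$$
Theorem 2 now gives pairwise edge-disjoint detours in $B$ for all pieces in $Q$.

**Assembling the route.** In every level, replace the pieces in $Q$ by these detours, and keep the pieces in $S$. The sets $S$ and $B$ of all levels are pairwise disjoint, so the result is an $s$–$t$ trail in $H$. It contains the ends of all pieces, and hence all waypoints by Lemma 2(2).

A detour lies in the level of its piece and has at most $2r-1$ times as many edges. Its cost is therefore at most $(1+\varepsilon)(2r-1)$ times the cost of the piece. ∎

## 3 Computing Waypoint Spanners in Polynomial Time

We do not know how to find optimal chains efficiently. At the price of a larger stretch, we can replace the condition on batches by a condition on single edges.

**Theorem 3.** *Let $\varepsilon$ and $J$ be as in Remark II. A waypoint spanner $H$ with stretch $(1+\varepsilon)(4r^2-1)$ and $O(Jn^{1+1/r}\log^2n)$ edges can be computed in expected polynomial time. Given a route in $G$, a route in $H$ within this factor of its cost can then be found in polynomial time.*

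**Corollary 2.** *For unit costs, a waypoint spanner with stretch $O(\log^2n)$ and $O(n\log^2n)$ edges can be computed in expected polynomial time.*

An edge set $X$ *spans* an edge $e$ if it contains a path with at most $2r-1$ edges between the ends of $e$. A *$p$-sample* of a set contains each element independently with probability $p$.

Put $\mu=\lceil2n^{1+1/r}\rceil$ and $\lambda=\lceil6\log_2n\rceil$. We use the standard Moore bound: an $n$-vertex multigraph without cycles of length at most $2r$ has at most $\mu$ edges. The counting step below is in the spirit of the sampling lemma of Karger, Klein and Tarjan [20].

**Lemma 7 (Two Disjoint Spanners).** *Let $A$ be an edge set with $|A|\ge16\lambda\mu$. In expected polynomial time, one can find $C\subseteq A$ and disjoint sets $X,Y\subseteq C$ such that:*

1. $|C|\ge|A|/2$;
2. *each of $X$ and $Y$ spans every edge of $C$;*
3. $|X|+|Y|\le32\lambda\mu$.

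*Proof.* Let $p=8\mu/|A|$, so that $\lambda p\le1/2$. For $e\in C\subseteq A$, let $\pi(e,C)$ be the probability that a $p$-sample of $C\setminus\{e\}$ does not span $e$.

Start with $C=A$. Estimate $\pi(e,C)$ for all $e\in C$, using $O(\log n)$ fresh samples for each estimate. If some estimate exceeds $3/8$, remove one such edge and repeat. Otherwise stop. At most $n^4$ estimates are made, so with probability $1-O(n^{-4})$ all of them have additive error at most $1/8$. Assume this.

Let $D$ be the set of removed edges, and let $C_e$ be the current set just before $e\in D$ was removed. Then $\pi(e,C_e)>1/4$. To bound $|D|$, take an independent $p$-sample $Z$ of $A$. Let $Z'$ consist of the edges $e\in D\cap Z$ that are not spanned by $(Z\cap C_e)\setminus\{e\}$. The expected size of $Z'$ is at least $p|D|/4$.

On the other hand, $Z'$ has no cycle of length at most $2r$, since the first removed edge of such a cycle would be spanned by the others. Thus $p|D|/4\le\mu$, that is, $|D|\le|A|/2$. This is (1).

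In the final set $C$, every edge has $\pi(e,C)\le1/2$. Independently put each edge of $C$ into $X$ with probability $\lambda p$, into $Y$ with probability $\lambda p$, and into neither otherwise. The set $X$ can be coupled to contain the union of $\lambda$ independent $p$-samples of $C$. So it fails to span a given edge with probability at most $2^{-\lambda}\le n^{-6}$, and the same holds for $Y$. Hence (2) fails with probability $O(n^{-4})$.

The expectation of $|X|+|Y|$ is at most $16\lambda\mu$. By a Chernoff bound, (3) also fails with probability $O(n^{-4})$. All three properties can be checked in polynomial time, and we repeat the procedure until they hold. ∎

*Proof of Theorem 3.* For each level, let $A$ be its edge set. While $|A|\ge16\lambda\mu$, apply Lemma 7, record $(C,X,Y)$, add $X\cup Y$ to $H$, and remove $C$ from $A$. At the end, add the remaining edges of $A$ to $H$. Each level takes $O(\log n)$ rounds, which gives the size bound. The recorded sets $C$ are pairwise disjoint.

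Let $R$ be the edge set of a route, and put $\alpha=2r-1$. Write $\partial Z$ for the set of vertices of odd degree in an edge set $Z$. For each recorded triple $(C,X,Y)$, let $R_C=R\cap C$ and define two sets.

* For each edge of $R_C$, choose a path in $X$ with at most $\alpha$ edges between its ends. Let $X'$ be the union of these paths.
* For each edge of $R_C\,\triangle\, X'\subseteq C$, choose such a path in $Y$. Let $Y'$ be the symmetric difference of these paths.

Then $\partial Y'=\partial R_C\,\triangle\,\partial X'$. As $X'$ and $Y'$ are disjoint, $\partial(X'\cup Y')=\partial R_C$. Moreover,
$$|X'|+|Y'|\le\big(\alpha+\alpha(1+\alpha)\big)|R_C|=(4r^2-1)|R_C| .$$

Replace each $R_C$ by $X'\cup Y'$, and call the result $R'$. It lies in $H$, and $\partial R'=\partial R$. Each replacement stays in one level, so $R'$ costs at most $(1+\varepsilon)(4r^2-1)$ times as much as $R$.

The ends of every edge of $R$ are connected in $R'$. Hence $s$, $t$ and all waypoints lie in one component of $R'$. This component has no odd vertices if $s=t$, and otherwise its odd vertices are exactly $s$ and $t$. An Euler trail of it is the desired route. ∎

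## 4 Lower Bounds

With $\mathscr W=\emptyset$, Definition 1 asks for an ordinary spanner, so the usual lower bound applies. In a unit-cost graph of girth at least $2r+2$, deleting any edge causes stretch at least $2r+1$. Erdős's girth conjecture [13] asserts that, for fixed $r$, such graphs exist with $\Omega(n^{1+1/r})$ edges. This is known for $r=2,3,5$; see [24].

For these values of $r$, and for every fixed $r$ under the conjecture, the unit-cost bound of Corollary 1 is therefore optimal up to a factor $O((\log\log n)^2)$.

We now show that two closely related problems admit no comparable bound, whatever the stretch. The first is the ordered variant [3].

**Theorem 4.** *Let $p\ge d\ge2$ be even. There is a network with $n=pd+d^2$ vertices and capacities in $\{1,2\}$, together with a sequence of $k=d^2$ distinct waypoints, such that some closed route visits the waypoints in this order, and every such route uses at least $n\sqrt k/4$ distinct edges. For $p=d$ this is $\Omega(n^{3/2})$.*

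*Proof.* Take layers $V_1,\dots,V_p$, each a copy of $\{1,\dots,d\}$. Join consecutive layers by complete bipartite graphs of unit capacity. Attach $d/2$ pendant vertices to each vertex of $V_1\cup V_p$, using edges of capacity two. These $d^2$ pendant vertices are the waypoints.

For $1\le a,b\le d$, let $P_{ab}$ be the path from $V_1$ to $V_p$ that uses vertex $a$ in the odd layers and vertex $b$ in the even layers. These paths are edge-disjoint. Viewed as edges, they form a complete bipartite graph between $V_1$ and $V_p$, which is Eulerian because $d$ is even.

An Euler tour of this graph passes each of its vertices $d/2$ times. At each passage, visit a new pendant vertex. This gives a closed route and an order $w_1,\dots,w_k$ of the waypoints that alternates between the two sides. Set $s=t=w_1$.

Any closed route with this order crosses between $V_i$ and $V_{i+1}$ at least $d^2$ times, for every $i<p$. It therefore uses all $(p-1)d^2$ edges between the layers. Since $n\le2pd$, this number is at least $nd/4$. ∎

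The second is the $k$-Cycle problem [4], in which vertices may not be repeated.

**Theorem 5.** *Let $2\le k\le n/4$, and let $H$ be a spanning subgraph of the complete bipartite graph $K_{k,n-k}$. Suppose that every set of $k$ vertices that lies on a simple cycle of $K_{k,n-k}$ also lies on a simple cycle of $H$. Then $H$ has at least $kn/2$ edges.*

*Proof.* Every set $\mathscr W$ of $k$ vertices on the large side lies on a simple cycle of $K_{k,n-k}$. Such a cycle alternates between the sides, so it consists of exactly $\mathscr W$ and the whole small side. Hence, in $H$, each vertex of the small side has a neighbor in every such $\mathscr W$. It thus has at most $k-1$ non-neighbors on the large side, and its degree is at least $n-2k+1>n/2$. ∎

## 5 Conclusion

For unit costs, one subgraph of nearly the size of an ordinary spanner serves all waypoint sets with the same stretch, and without exceeding any capacity. The proof uses the freedom to rearrange a walk at its repeated vertices. Theorems 4 and 5 show that no such bound holds once the order is fixed or repetitions are forbidden.

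Three questions remain open.

1. For fixed $r$ and unit costs, can the factor $(\log\log n)^2$ be removed?
2. For arbitrary costs, is stretch exactly $2r-1$ possible with a comparable number of edges, independent of $U$?
3. Can the trade-off of Theorem 1 be achieved in polynomial time?

## Appendix A: Deferred Proof from Section 2.2

The following argument is that of [6].

*Proof of Lemma 3.* Call a walk *monotone* if it has exactly $r$ edges and the indices of their matchings strictly increase.

There is at most one monotone walk from a vertex $x$ to a vertex $y$. Otherwise, take two such walks and delete their longest common final segment. The remaining last edges are distinct and share a vertex, so they lie in different matchings. The later one, $e$, has a larger index than every other remaining edge. Those edges form a walk of length at most $2r-1$ between the ends of $e$, contrary to the hypothesis. So there are at most $n^2$ monotone walks.

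Every subgraph with at least $rn/2$ edges contains a monotone walk. To see this, put a token on each vertex. Process the matchings in order, swapping the two tokens across each edge of the subgraph. The tokens make at least $rn$ moves in total, so one of them makes at least $r$. Consequently, a subgraph with $m'$ edges contains at least $m'-rn/2$ monotone walks, since deleting one edge from each of them must leave fewer than $rn/2$ edges.

Let $m$ be the number of edges. We may assume $m\ge rn$. Keep each edge independently with probability $rn/m$. Comparing the expected number of surviving monotone walks with the last bound gives
$$n^2\left(\frac{rn}{m}\right)^r\ge\frac{rn}{2}.$$
As $r\ge2$, this yields $m\le rn\,(2n/r)^{1/r}\le rn^{1+1/r}$. ∎
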